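\documentclass[11pt]{article}
\usepackage{a4wide,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\Large False Alarms and Random Time Horizons in Sequential Cross-Validation:\\ Moderate Deviations and Kepler's Folium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
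A kernel prediction smoother whose bandwidth is chosen by sequential cross-validation can serve as a change detector. We ask what the choice of the bandwidth does to its false alarms, and how far a random time horizon can distort the procedure. For exponential weights and martingale difference errors, we prove a joint moderate deviation principle for the inverse bandwidth and the prediction, with rate function $(x^2+y^2)^2/(4x^3)$. It shows that cross-validation destroys the Gaussian tail of the detector: the logarithm of the false alarm probability is linear, not quadratic, in the control limit. We find the exact slope, and show that studentizing restores the Gaussian exponent. For normal errors, the linear order holds for a large class of kernels.

The associated law of the iterated logarithm has the normalization $\log\log n$, without a square root, and its cluster set is the region bounded by Kepler's folium $(x^2+y^2)^2=4x^3$. In particular, the cross-validated bandwidth satisfies $\liminf h_n^*\log\log n/n=1/4$ almost surely. The same region describes what can be attained by random time horizons which violate Anscombe's condition.
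}

\section{INTRODUCTION}

A one-sided kernel smoother predicts the next observation of a time series, and comparing it with a control limit gives a change detector. \citet{Steland2010} proposed to select its bandwidth at each time point by minimizing the accumulated squared prediction errors, and proved consistency results. \citet{Steland2012} studied the weak convergence of the criterion and of its minimizer over a finite grid, under the null model and local alternatives. He also considered random time horizons which, as in \citet{Anscombe1952}, are asymptotically proportional to a deterministic one. For related criteria we refer to \citet{Hart1994} and \citet{HartYi1998}. With exponential weights, the method is the usual least squares choice of the constant in exponential smoothing, see \citet{GijbelsEtAl1999}.

In this procedure the same observations select the bandwidth and trigger the alarm. A run of large errors makes a short bandwidth look good, and a short bandwidth gives that run more weight. For a deterministic bandwidth proportional to the time horizon, the detection statistic has a Gaussian limit, so that the logarithm of the asymptotic false alarm probability is of order $-c^2$ for a large standardized control limit $c$. Does this survive cross-validation? And how extreme can the bandwidth and the prediction be if the time horizon is free to wait for such an event?

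These questions do not seem to have been studied. The closest distributional results concern moving averages with a unit root, since exponential smoothing of white noise amounts to fitting an MA(1) model to overdifferenced data. \citet{Shephard1993}, \citet{DavisDunsmuir1996} and \citet{DavisSong2011} obtained distributional approximations and weak limits for likelihood estimators in that setting. \citet{WahbaWang1995} gave an exponential bound for the probability that generalized cross-validation has a minimum at the interpolating spline. \citet{ArmstrongKolesar2018} derived critical values for studentized kernel estimators which are valid over a range of bandwidths. These results describe neither the joint tail of a selected bandwidth and the smoother using it, nor their almost sure behavior.

We consider the in-control model
\begin{equation}\label{Model}
 Y_n=m_0+\epsilon_n,\qquad n\ge1,
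\end{equation}
with a constant $m_0$. The errors are martingale differences such that
\begin{equation}\label{A}
 \sup_n E\epsilon_n^4<\infty,\qquad E\Big(\sum_{i=1}^n(\epsilon_i^2-\sigma^2)\Big)^2=O(n^{2-\eta}),
\end{equation}
for some $\sigma>0$ and $\eta\in(0,1]$. By Davydov's covariance inequality, the moment and mixing conditions of \citet[Theorem 4.3]{Steland2012} imply (\ref{A}) with $\eta=1/2$.

For exponential weights, both questions are answered by the set
\begin{equation}\label{Folium}
 \calK=\{(x,y)\in\R^2:(x^2+y^2)^2\le4x^3\}.
\end{equation}
Its boundary, $r=4\cos^3\vartheta$ in polar coordinates, is the egg-shaped curve known as Kepler's folium. Let $h_n^*$ be the cross-validated bandwidth at time $n$ and $\wh m_n^*$ the resulting prediction. We show that, almost surely, $\calK$ is the set of limit points of
\[
 \frac1{\log\log n}\Big(\frac n{h_n^*},\ \frac{\sqrt n\,(\wh m_n^*-m_0)}\sigma\Big).
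\]
If monitoring runs from $s_0T$ to $T$ with control limit $m_0+\sigma c/\sqrt T$, where $c\to\infty$ and $c=o(\log T)$, then the false alarm probability is
\[
 \exp\Big\{-(1+o(1))\frac{4\sqrt{s_0}}{3\sqrt3}\,c\Big\}.
\]

Two parts of our method are classical. The passage from deviation probabilities to a cluster set goes back to \citet{Strassen1964}. The treatment of Gaussian quadratic forms by Toeplitz determinants, and the insight that boundary terms can change the rate function, are taken from \citet{BrycDembo1997} and \citet{BercuEtAl1997}; see \citet{BercuEtAl2012} for the drift estimator of a nonstationary Ornstein--Uhlenbeck process. Unlike that estimator, our bandwidth is the global minimizer of a nonconvex random function. We obtain the upper bound from the first order condition, and then show that along the most likely paths the stationary point is the global minimizer.

Section~\ref{Sec:CV} defines the procedure. In Section~\ref{Sec:Prelim} we approximate the derivative of the criterion by a quadratic functional of Brownian motion. The moderate deviation principle and the results on false alarms are proved in Section~\ref{Sec:Main}, and Section~\ref{Sec:Horizon} treats random time horizons.

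\section{SEQUENTIAL CROSS-VALIDATION UNDER THE NULL MODEL}\label{Sec:CV}

For a kernel $K>0$, a bandwidth $h\in[1,\infty]$ and $i\ge2$, the prediction of $Y_i$ is
\[
 \wh m_{h,-i}=\sum_{j=1}^{i-1}w_{ij}(h)Y_j,\qquad
 w_{ij}(h)=\frac{K((i-j)/h)}{\sum_{l=1}^{i-1}K(l/h)}.
\]
The choice $h=\infty$ gives the running mean. Except in Subsection~\ref{Sub:Kernels} we take $K(u)=e^{-u}$. For $n\ge2$ let $h_n^*$ be the largest minimizer over $[1,\infty]$ of
\[
 CV_n(h)=\sum_{i=2}^n(Y_i-\wh m_{h,-i})^2 .
\]
As in \citet{Steland2010}, no initial stretch of the data is discarded, so that $h_n^*$ does not depend on the time horizon. We study the pair
\[
 \Pi_n=(\xi_n^*,Z_n),\qquad \xi_n^*=\frac n{h_n^*},\qquad Z_n=\frac{\sqrt n}\sigma\,(\wh m_{h_n^*,-n}-m_0).
\]
Given a horizon $T$, a constant $s_0\in(0,1)$ and $c>0$, the upper detector is
\[
 S_T^+(c)=\inf\{s_0T\le n\le T:\ \wh m_{h_n^*,-n}>m_0+\sigma c/\sqrt T\},
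\]
with $\inf\emptyset=\infty$. We compare it with the studentized detector
\[
 \wt S_T^+(c)=\inf\{s_0T\le n\le T:\ \wh m_{h_n^*,-n}>m_0+\sigma c\,\varsigma_n(h_n^*)\},\qquad
 \varsigma_n^2(h)=\sum_{j<n}w_{nj}^2(h).
\]
The weights sum to one, so in all proofs we assume $m_0=0$ and $\sigma=1$. The letter $C$ denotes constants which may change from line to line and may depend on $s_0$.

\begin{remark}
Up to a term free of $h$, the criterion equals $\sum\wh m_{h,-i}^2-2\sum Y_i\wh m_{h,-i}$. In \citet[Theorem 4.3]{Steland2012} the first sum is treated as negligible. However, for $m_0=0$ and $h=T/\xi$, the expectation of $\sum_{s_0T\le i\le T}\wh m_{h,-i}^2$ has a positive limit. We keep both sums, and do not use the limit theorems of that paper.
\end{remark}

\section{PRELIMINARIES AND STRONG APPROXIMATION}\label{Sec:Prelim}

We first introduce the smoother in continuous time, with $\beta=1/h$. For $t>0$ and $\beta\ge0$ put
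\[
 W_t=\int_0^te^{-\beta u}du,\qquad M_t=\int_0^tue^{-\beta u}du,\qquad \mu_t=\frac{M_t}{W_t},\qquad \phi_t=\frac{M_t}{W_t^2}.
\]
Writing a dot for the time derivative, we have
\begin{equation}\label{Elem}
 \dot W=1-\beta W,\quad \dot M=W-\beta M\ge0,\quad \dot\mu=1-\phi,\quad \tfrac12\le\phi\le1,\quad W_t^{-1}\le\beta+t^{-1}.
\end{equation}
In particular, $\mu\le1/\beta$. Further, $\phi_t$ is a fixed smooth function of $\beta t$ with an integrable derivative. For a continuous path $X$ with $X(0)=0$ define, through integration by parts,
\[
 g_t=\frac1{W_t}\int_0^te^{-\beta(t-s)}dX(s),\qquad z_t=\frac1{M_t}\int_0^t(t-s)e^{-\beta(t-s)}dX(s),\qquad v_t=g_t-z_t .
\]
Then $\partial_\beta g=\mu v$. The functionals which govern the problem are
\[
 F_t(\beta;X)=\int_0^t(W_s+\beta M_s)v_s^2\,ds+M_tv_t^2,\qquad D_t(\beta;X)=t-\mu_t-F_t(\beta;X).
\]
Note that $\sqrt F$ is a seminorm in $X$ and that $D_t\le t$. With $X^T(s)=T^{-1/2}X(Ts)$,
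\begin{equation}\label{Scale}
 g_s(\xi;X^T)=\sqrt T\,g_{Ts}(\xi/T;X),\qquad F_s(\xi;X^T)=T^{-1}F_{Ts}(\xi/T;X),
\end{equation}
and $D$ scales like $F$. Let $\|X\|_t=\sup_{s\le t}|X(s)|$ and $\|X\|_*^2=\|X\|_1^2+\int_0^1\|X\|_s^2\,ds/s$.

\begin{lemma}\label{LemPath}
\begin{itemize}
\item[(i)] We have $|g_t|+|z_t|\le6\|X\|_t/W_t$, and $F_s(\xi;X)\le C(1+\xi)\|X\|_*^2$ for $s\le1$.
\item[(ii)] Let $X$ be absolutely continuous with derivative $d\in L_2(0,t)$, and put $e=d-g$. Then
\begin{equation}\label{Energy}
 F_t=2\int_0^t\mu ev\,ds=-\partial_\beta\int_0^te^2ds\qquad\text{and}\qquad 2\beta F_t\le\int_0^td^2ds .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Integration by parts gives $|g_t|\le2\|X\|_t/W_t$ and $|z_t|\le(W_t+\beta M_t)\|X\|_t/M_t$. Hence (i) follows from (\ref{Elem}). In case (ii), differentiation gives
\begin{equation}\label{ODE}
 W\dot g=e,\qquad M\dot z=Wv .
\end{equation}
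Therefore $2\mu ev=2Mv(\dot v+\dot z)=\frac d{ds}(Mv^2)+(W+\beta M)v^2$. By the Cauchy--Schwarz inequality, $Wg^2$, $Mz^2$ and $Mv^2$ tend to $0$ as $s\downarrow0$. This proves the two identities. For the inequality we may assume $\beta=1$ by scaling. Put $H=(W-M)g^2+2Mz^2\ge0$. Then (\ref{Elem}) and (\ref{ODE}) yield
\[
 d^2-4\mu ev-\dot H=\big(e+\mu(z-v)\big)^2+M(1-\phi)(z-v)^2+2(W-M)v^2\ge0 .
\]
Integrate over $(0,t)$ and use $H(0+)=0$.
\end{proof}

From now on, $S$ denotes the linear interpolation of the partial sums $S(n)=\epsilon_1+\dots+\epsilon_n$.

\begin{lemma}\label{LemEmbed}
Assume (\ref{A}) and let $\kappa_0=\eta/7$. The errors can be defined on a probability space with a standard Brownian motion $B$ such that, for all $t>0$ and $n\ge1$,
\[
 E\|S-B\|_t^2\le Ct^{1-\kappa_0},\qquad E\max_{k\le n}\Big|\sum_{i\le k}\epsilon_i^2-k\Big|\le Cn^{1-\kappa_0}.
\]
\end{lemma}

\begin{proof}
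By the Skorohod embedding for martingales \citep[Theorem A.1]{HallHeyde1980}, we may take $S(n)=B(\theta_n)$ with $0=\theta_0\le\theta_1\le\cdots$. Here, in a suitable filtration, $\theta_n-\theta_{n-1}$ has the same conditional mean as $\epsilon_n^2$, and its second moment is at most $CE\epsilon_n^4$. Thus $\theta_n-\sum_{i\le n}\epsilon_i^2$ has variance $O(n)$, and $E(\theta_n-n)^2=O(n^{2-\eta})$.

Evaluate $\theta_k$ at about $n^{\eta/3}$ equidistant indices and use monotonicity in between. This shows that $\max_{k\le n}|\theta_k-k|$ has $L_2$-norm $O(n^{1-\eta/3})$. The same argument applied to $\sum_{i\le k}\epsilon_i^2$ proves the second assertion.

Outside an event of probability $O(n^{-\eta/3})$ we have $\max_{k\le n}|\theta_k-k|\le n^{1-\eta/6}$. Then $\|S-B\|_n$ is bounded by the modulus of continuity of $B$ on $[0,2n]$ at lag $n^{1-\eta/6}+1$, whose second moment is $O(n^{1-\eta/6}\log n)$. The exceptional event contributes $O(n^{1-\eta/6})$, by the Cauchy--Schwarz inequality and Burkholder's bound $E\|S\|_n^4=O(n^2)$. For $t\le1$ the first assertion is immediate.
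\end{proof}

The next lemma reduces the problem to Brownian motion, up to events of polynomially small probability.

\begin{lemma}\label{LemTransfer}
Assume (\ref{A}). There are $\kappa\in(0,1)$ and events $\Omega_T$ with $P(\Omega_T^c)=O(T^{-\kappa/2})$ on which, for all $s_0T\le n\le T$ and $0\le\xi\le T^\kappa$,
\begin{gather}
 |\partial_\xi CV_n(T/\xi)-D_{n/T}(\xi;B^T)|+|\sqrt T\,\wh m_{T/\xi,-n}-g_{n/T}(\xi;B^T)|\le T^{-\kappa},\label{Transfer}\\
 T/h_n^*<T^\kappa.\label{Crude}
\end{gather}
\end{lemma}

\begin{proof}
Take $X=S$, so that $d=\epsilon_{i+1}$ on $(i,i+1)$. Since the weights are exponential, $g_i(\beta;S)=\wh m_{1/\beta,-(i+1)}$ holds exactly. Put $p=\mu v=\partial_\beta g$. Then $\partial_\beta CV_n(1/\beta)=-2\sum_{i=1}^{n-1}e(i+)p_i$. Between integers, (\ref{ODE}) gives $\dot e=-e/W$ and $\dot p=\phi e-p/W$, hence $\frac d{dt}(ep)=\phi e(e-2v)$. We integrate this by parts against $\gamma(t)=2(\lceil t\rceil-t)$ on each $(i,i+1)$. As $e=0$ on $(0,1)$, (\ref{Energy}) yields
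\begin{equation}\label{Exact}
 \partial_\beta CV_n(1/\beta)=\int_1^n\gamma\,\phi\,e(e-2v)\,dt-F_n(\beta;S).
\end{equation}

Let $\beta\le T^{\kappa-1}$. By Lemma~\ref{LemPath}(i), $|e(e-2v)-d^2|\le C(|d|+r_t)r_t$ for $t\le T$, where $r_t=T^\kappa\|S\|_t/t$. The integral of this bound over $[1,T]$ has expectation $O(T^{1/2+2\kappa})$. Next, $\gamma$ has integral $1$ over each $(i,i+1)$, and the variation of $\phi$ is bounded uniformly in $\beta$. Hence
\[
 \Big|\int_1^n\phi\,(\gamma d^2-1)\,dt\Big|\le C\Big(1+\max_{k\le T}\Big|\sum_{i\le k}\epsilon_i^2-k\Big|\Big).
\]
Also $\int_0^n\phi\,dt=n-\mu_n$. By (\ref{Exact}) and (\ref{Scale}), the supremum over $n$ and $\xi$ of $|\partial_\xi CV_n(T/\xi)-D_{n/T}(\xi;S^T)|$ therefore has expectation $O(T^{2\kappa-1/2}+T^{-\kappa_0})$.

Further, $\sqrt T|g_n-g_{n-1}|\le CT^{\kappa-1/2}\max_{i\le T}|\epsilon_i|$, which has expectation $O(T^{\kappa-1/4})$. Finally, $E\|S^T-B^T\|_*^2=O(T^{-\kappa_0})$ by Lemma~\ref{LemEmbed}. By Lemma~\ref{LemPath}(i), replacing $S^T$ by $B^T$ in $D$ and $g$ causes a uniform error with expectation $O(T^{\kappa-\kappa_0/2})$. For small $\kappa$, Markov's inequality gives (\ref{Transfer}).

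To prove (\ref{Crude}), put $\alpha=1-e^{-1/h}$, $\bar m_i=\wh m_{h,-(i+1)}$ and $N_i=\sum_{k=0}^{i-1}(1-\alpha)^k$, so that $\alpha\le1/N_i\le\alpha+1/i$. Write
\[
 CV_k=V_k+Q_k-2\Lambda_k,\qquad V_k=\sum_{i=2}^k\epsilon_i^2,\quad Q_k=\sum_{i<k}\bar m_i^2,\quad \Lambda_k=\sum_{i<k}\bar m_i\epsilon_{i+1},
\]
and let $\Lambda^*(\alpha)=\max_{k\le T}|\Lambda_k|$. The recursion $\bar m_{i+1}=\bar m_i+(\epsilon_{i+1}-\bar m_i)/N_{i+1}$ gives
\[
 N_{i+1}\bar m_{i+1}^2-N_i\bar m_i^2\ge2\bar m_i(\epsilon_{i+1}-\bar m_i)+\alpha(\epsilon_{i+1}-\bar m_i)^2 .
\]
Summing, we get $N_k\bar m_k^2+2Q_k\ge\alpha V_k-2\Lambda^*$. If $T/h\ge T^\kappa$, then $\alpha\ge\alpha_T:=T^{\kappa-1}/2$. Choose $k\in[n/2,n-1]$ with $\bar m_k^2\le3Q_n/n$, so that $N_k\bar m_k^2\le Q_n$ for large $T$. Outside an event of probability $O(T^{-\kappa_0})$ we have $V_k\ge n/3$ for all such $k$ and $n$, and then
\begin{equation}\label{CVlower}
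 CV_n(h)-V_n\ge\alpha s_0T/9-3\Lambda^*(\alpha).
\end{equation}

The numbers $u_k=\alpha k(1-\alpha)^{k-1}$ satisfy $0\le u_k\le1$. They also satisfy $\sum_{k<i}u_k=-\alpha\partial_\alpha N_i\le N_i$, because $\alpha N_i$ increases with $\alpha$. It follows that the squared coefficients of each of the linear forms $\bar m_i$ and $\alpha\partial_\alpha\bar m_i$ sum to at most $2/N_i$. The inequalities of Burkholder and Doob now give
\[
 E\max_{k\le T}\big(\Lambda_k^2+(\alpha\partial_\alpha\Lambda_k)^2\big)\le C(\alpha T+\log T),\qquad 0\le\alpha\le1 .
\]
Integrating the derivative, we obtain $E\sup_{b\le\alpha\le2b\wedge1}\Lambda^*(\alpha)^2\le CbT$ for $b\ge\alpha_T$. Apply Chebyshev's inequality and sum over $b=2^j\alpha_T$. With probability $1-O(T^{-\kappa})$, the right side of (\ref{CVlower}) is then at least $s_0T^\kappa/36$ for all $\alpha\ge\alpha_T$. On the other hand, $E\max_{n\le T}|CV_n(\infty)-V_n|=O(\log T)$. So with probability $1-O(T^{-\kappa/2})$, the choice $h=\infty$ is strictly better than every $h\le T^{1-\kappa}$.
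\end{proof}

We also need a continuous version of Szeg\H{o}'s limit theorem. For an even, real, bounded and integrable rational function $\varphi$, let $\calT_t(\varphi)$ be the operator on $L_2(0,t)$ with quadratic form $(2\pi)^{-1}\int\varphi(\omega)|\int_0^te^{i\omega s}d(s)ds|^2d\omega$. It is of trace class, with trace $t(2\pi)^{-1}\int\varphi$.

\begin{theorem}[\citealp{Kac1954}; \citealp{GrenanderSzego1958}, Chapter 8]\label{Szego}
If $\inf\varphi>-1$, then, as $t\to\infty$,
\[
 t^{-1}\log\det(I+\calT_t(\varphi))\to\frac1{2\pi}\int\log(1+\varphi)\,d\omega .
\]
\end{theorem}

For $a>0$ put $q_a(u)=u^2+au+1$ and
\[
 f_a(\omega)=\frac{(1+\omega^2)^2}{|q_a(i\omega)|^2}=1+\frac{(4-a^2)\omega^2}{|q_a(i\omega)|^2}.
\]
We shall use the integrals
\begin{equation}\label{Integrals}
 \frac1{2\pi}\int\frac{f_a-1}{\omega^2+\beta^2}\,d\omega=\frac{4-a^2}{2a\,q_a(\beta)},\qquad
 \frac1{2\pi}\int(f_a-1)\,d\omega=\frac{4-a^2}{2a},\qquad
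 \frac1{2\pi}\int\log f_a\,d\omega=2-a .
\end{equation}
The first is a residue calculation. The second follows from it as $\beta\to\infty$, and the third by differentiating in $a$, since $f_2=1$.

\section{ASYMPTOTIC THEORY FOR FALSE ALARMS}\label{Sec:Main}

Define
\[
 J(x,y)=\frac{(x^2+y^2)^2}{4x^3}\quad\text{for }x>0,
\]
$J(0,0)=0$, and $J=\infty$ elsewhere. Then $\{J\le r\}=r\calK$ for $r>0$. For $x>0$ we have
\begin{equation}\label{Dual}
 J(x,y)=\max_{a\ge1}\Big\{x\Big(\frac a2-\frac{a^2}4\Big)+\frac{ay^2}{2x}\Big\}.
\end{equation}
The maximum is attained at $a=1+y^2/x^2$ and equals $xa^2/4$.

\subsection{The Process $F$}

By Lemma~\ref{LemTransfer}, a short bandwidth can only be selected if $F_t\approx t$. The upper bounds therefore rest on the following joint Laplace transform.

\begin{theorem}\label{ThLaplace}
Let $a>0$ and $\lambda=1-a^2/4$. As $t\to\infty$,
\[
 \log E\exp\{\lambda F_t(1;B)+\nu g_t(1;B)\}\le\Big(1-\frac a2+o(1)\Big)t+(1+o(1))\frac{\nu^2}{2a},
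\]
where the $o(1)$ terms do not depend on $\nu\in\R$.
\end{theorem}

\begin{proof}
Let $A_t$ be the nonnegative operator on $L_2(0,t)$ with $\langle d,A_td\rangle=F_t(1;X)$ for $\dot X=d$. By (\ref{Energy}), $A_t\le1/2$. Thus
\begin{equation}\label{Coercive}
 \calQ_t(d):=\langle d,(I-2\lambda A_t)d\rangle\ge\min(1,a^2/4)\,\|d\|^2 ,
\end{equation}
with $\|d\|$ the norm in $L_2(0,t)$. As shown below, $A_t$ is of trace class. Diagonalizing it, we see that the left side of the assertion equals
\[
 -\frac12\log\det(I-2\lambda A_t)+\frac{\nu^2}2\sup_{d\ne0}\frac{g_t^2}{\calQ_t(d)} .
\]

We begin with the determinant. The term $M_tv_t^2$ contributes to $A_t$ an operator of rank one and bounded trace. The remaining part is $\Gamma^*\Gamma$, where $\Gamma:L_2(0,t)\to L_2(0,\infty)$ has the kernel $k_s(s-r)1_{\{r<s\le t\}}$ with
\[
 k_s(u)=\sqrt{W_s+M_s}\,(1/W_s-u/M_s)e^{-u}.
\]
Let $\Gamma_0$ have the kernel $k_\infty(s-r)1_{\{r<s\}}$, where $k_\infty(u)=\sqrt2(1-u)e^{-u}$. Then $\Gamma_0^*\Gamma_0=\calT_t(\varphi_0)$ with $\varphi_0=2\omega^2/(1+\omega^2)^2\le1/2$. In the Hilbert--Schmidt norm, $\|\Gamma_0\|_{HS}^2=O(t)$ and
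\[
 \|\Gamma-\Gamma_0\|_{HS}^2=\int_0^t\!\int_0^s(k_s-k_\infty)^2du\,ds+\int_t^\infty\!\!\int_{s-t}^sk_\infty^2\,du\,ds=O(1),
\]
because the inner integrals are bounded and decay exponentially in $s$ and $s-t$, respectively. Hence $A_t-\calT_t(\varphi_0)$ has trace norm $O(\sqrt t)$. The bound (\ref{Coercive}) holds along the segment joining these two operators. Differentiating $\log\det$ along it, and using $1-2\lambda\varphi_0=1/f_a$, Theorem~\ref{Szego} and (\ref{Integrals}), we get
\[
 \log\det(I-2\lambda A_t)=\log\det(I-2\lambda\calT_t(\varphi_0))+O(\sqrt t)=(a-2+o(1))t .
\]

It remains to bound the supremum. By (\ref{Energy}), $\calQ_s(d)=\int_0^s\{d^2-(4-a^2)\mu ev\}$. Put
\[
 H_a=(a+2)(z^2+av^2/2)=ag^2+2(z-av/2)^2 .
\]
On $[t/2,t]$ the coefficients $W$, $M$ and $\mu$ are $1+o(1)$, uniformly. Using (\ref{ODE}) and $d=e+z+v$, we find there that
\[
 d^2-(4-a^2)\mu ev=\big(d-(a+2)v\big)^2+\dot H_a+o(1)(d^2+z^2+v^2).
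\]
By Young's convolution inequality, $\int_{t/2}^t(z^2+v^2)\le C\|d\|^2$. So some $s\in[t/2,t]$ has $H_a(s)\le C\|d\|^2/t$. Integrating from $s$ to $t$ and using $\calQ_s(d)\ge0$ gives
\[
 \calQ_t(d)\ge ag_t^2-o(1)\|d\|^2 .
\]
Together with (\ref{Coercive}) this yields $g_t^2/\calQ_t(d)\le(1+o(1))/a$.
\end{proof}

To make such bounds uniform in time and bandwidth we use grids of polynomial size.

\begin{lemma}\label{LemGrid}
Let $\ell$ be bounded and Lipschitz on $[s_0,1]\times[0,\infty)$. For each integer $k\ge2$ there is a set $\calG_k\subset[s_0,1]\times[0,k]$ of at most $k^C$ points with the following property. Outside an event of probability at most $Ce^{-k^2/C}$, every point of this rectangle can be replaced by a point of $\calG_k$ so that each of $s$, $\xi$, $F_s(\xi;B)$ and $\ell(s,\xi)g_s(\xi;B)$ changes by at most $1/k$.
\end{lemma}

\begin{proof}
By Fernique's theorem we may assume that the H\"older seminorm of order $1/4$ of $B$ on $[0,1]$ is at most $k$. After integration by parts, both $g_s$ and $v_s$ have the form
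\[
 s^{-1}\Big\{b_0(\xi s)B(s)+\int_0^1b_1(\xi s,u)B(su)\,du\Big\},
\]
where $b_0$, $b_1$ and their derivatives in the first argument grow at most polynomially, uniformly in $u$. For $\xi\le k$, these functions and their $\xi$-derivatives are therefore bounded by $k^Cs^{-3/4}$, and they are $1/4$-H\"older in $s\in[s_0,1]$ with constant $k^C$. Since $W_s+\xi M_s$ and its $\xi$-derivative are $O(s)$, both $F$ and $\ell g$ are $1/4$-H\"older on the rectangle with constant $k^C$. A grid of mesh $k^{-C'}$ with large $C'$ suffices.
\end{proof}

\subsection{The Criterion Along the Most Likely Paths}

Fix $x>0$ and $y\ne0$, and let $a=1+y^2/x^2>1$. Define $\chi(\beta)=\beta(2\beta+a)/q_a(\beta)$ and
\begin{equation}\label{DefG}
 G(\beta)=\frac{(\beta-1)^2\,\{\beta^3+(3a-2)\beta^2+(2a^2-2a+1)\beta+a(a-1)\}}{2\,q_a(\beta)^2}.
\end{equation}
Then $\chi(1)=1$. All coefficients of the cubic are positive, so $G>0$ on $[0,\infty)\setminus\{1\}$. For $0<\varepsilon<1<R$ and $L>0$, let $\calE_L$ be the set of paths $X$ on $[0,1]$ such that
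\begin{equation}\label{DefE}
 \sup_{\varepsilon\le\beta\le R}\Big\{\Big|\int_1^\beta D_1(xLb;X)\,db-G(\beta)\Big|+\Big|\frac{g_1(xL\beta;X)}L-y\chi(\beta)\Big|\Big\}\le\varepsilon .
\end{equation}

\begin{lemma}\label{LemTilt}
We have $\liminf_{L\to\infty}L^{-1}\log P(B\in\calE_L)\ge-J(x,y)$.
\end{lemma}

\begin{proof}
Put $t=xL$ and use (\ref{Scale}) to pass to $[0,t]$. Let $r_1,r_2$ be the roots of $r^2-ar+1$. Their real parts are positive, and $\psi(u)=e^{r_1u}+e^{r_2u}$ is real with $\int_{-\infty}^0\psi^2=(a^2+4)/(2a)$. Let $P_t$ be the Gaussian law under which $dX$ has covariance operator $I+\calT_t(f_a-1)$ and mean
\[
 \bar d(s)=\sqrt t\,(y/x)\,\psi(s-t),\qquad0\le s\le t .
\]
By Theorem~\ref{Szego} and (\ref{Integrals}), its relative entropy with respect to Wiener measure is
\[
 \mathcal H_t=\frac t2\Big\{\frac{4-a^2}{2a}-(2-a)+(a-1)\frac{a^2+4}{2a}+o(1)\Big\}=\Big(\frac{a^2}4+o(1)\Big)t=(J(x,y)+o(1))L .
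\]
Every event $\calE$ satisfies $P_t(\calE)\log(1/P(\calE))\le\mathcal H_t+\log2$. Moreover, $D_1(tb;X^t)=1-F_t(b;X)/t+O(1/(tb))$. It thus suffices to show that in $P_t$-probability, locally uniformly in $\beta>0$,
\begin{equation}\label{ToShow}
 t^{-1/2}g_t(\beta)\to\frac yx\chi(\beta),\qquad\int_1^\beta\Big(1-\frac{F_t(b)}t\Big)db\to G(\beta).
\end{equation}

Convolution with the kernel $\beta e^{-\beta u}$, $u>0$, maps $e^{r_ju}$ to $\beta e^{r_ju}/(\beta+r_j)$. Since $\psi$ decays exponentially and $W_s\to1/\beta$, the mean of $t^{-1/2}g_t(\beta)$ converges, locally uniformly, to $(y/x)\sum_j\beta/(\beta+r_j)=(y/x)\chi(\beta)$. The variances of $g_t$ and $\partial_\beta g_t=\mu_tv_t$ are bounded, locally uniformly in $\beta$. This proves the first part of (\ref{ToShow}).

For the path $\bar X$ with derivative $\bar d$, the same calculation shows that $t^{-1}\int_0^te^2\to(a-1)\Psi(\beta)$, where
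\[
 \Psi(\beta)=\int_{-\infty}^0\Big(\sum_j\frac{r_je^{r_ju}}{\beta+r_j}\Big)^2du=\frac{a\beta^2+4\beta+a}{2q_a(\beta)^2}+\frac2{a\,q_a(\beta)} .
\]
By (\ref{Energy}), $-t^{-1}\int_1^\beta F_t(b;\bar X)\,db\to(a-1)(\Psi(\beta)-\Psi(1))$.

The mean of $F_t(b;X)$ is the sum of $F_t(b;\bar X)$ and the mean of $F_t(b;X-\bar X)$. As $s\to\infty$, we have $W_s+bM_s\to2/b$, and the kernel of $v_s$ converges in $L_2$ to $b(1-bu)e^{-bu}$. So the mean of $F_t(b;X-\bar X)/t$ converges, locally boundedly in $b$, to
\[
 \frac1{2\pi}\int\frac{2b\omega^2f_a}{(b^2+\omega^2)^2}\,d\omega=\frac d{db}\,\frac1{2\pi}\int\frac{b^2f_a}{b^2+\omega^2}\,d\omega=\frac d{db}\Big\{\frac b2+\frac{(4-a^2)b^2}{2a\,q_a(b)}\Big\}.
\]
Hence the mean of the integral in (\ref{ToShow}) converges to $G_0(\beta)-G_0(1)$, where
\[
 G_0(\beta)=\frac\beta2-\frac{(4-a^2)\beta^2}{2a\,q_a(\beta)}+(a-1)\Psi(\beta),\qquad G_0(1)=\frac{2(a-1)}a .
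\]
Multiplying out, $2q_a(\beta)^2(G_0(\beta)-G_0(1))$ equals
\[
 \beta^5+(3a-4)\beta^4+(2a^2-8a+6)\beta^3-(3a^2-6a+4)\beta^2+\beta+a(a-1),
\]
which is the numerator of (\ref{DefG}). Thus $G_0-G_0(1)=G$.

Finally, the operator of the form $F_t(b;\cdot)$ has trace $O(t)$ and, by (\ref{Energy}), norm at most $1/(2b)$. As $f_a$ is bounded and $\|\bar d\|^2=O(t)$, the variance of $F_t(b)$ under $P_t$ is $O(t)$, locally uniformly in $b$. This gives the second part of (\ref{ToShow}) for each $\beta$. It is locally uniform, because $\int_1^\beta F_t(b)\,db$ is monotone in $\beta$ and the limit is continuous.
\end{proof}

\subsection{The Cross-Validated Bandwidth and the Detector}

We can now prove the moderate deviation principle. Limits are taken along an arbitrary sequence of pairs $(T,L)$ with $L\to\infty$ and $L/\log T\to0$.

\begin{theorem}\label{ThMDP}
Assume (\ref{Model}) and (\ref{A}), and let $U\subset\R^2$ be open.
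\begin{itemize}
\item[(i)] If $U\supset r\calK$ for some $r>0$, then
\[
 \limsup\frac1L\log P\big(\Pi_n/L\notin U\text{ for some }s_0T\le n\le T\big)\le-r .
\]
\item[(ii)] We have $\displaystyle\liminf\frac1L\log P(\Pi_T/L\in U)\ge-\inf_UJ$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $L=o(\log T)$, the event $\Omega_T^c$ is negligible on this scale.

(i) For fixed $(s,\xi)$ put $t=s\xi$, $\zeta=\sqrt s\,g_s(\xi;B^T)$ and $\Phi=F_s(\xi;B^T)/s$. The variable $\zeta$ is centered normal with variance at most $t+1$. By (\ref{Scale}), $(\Phi,\zeta)$ is distributed as $(F_t(1;B)/t,\sqrt t\,g_t(1;B))$. Markov's inequality and Theorem~\ref{ThLaplace} with $\nu=au/\sqrt t$ give, for $u\ge0$ and as $t\to\infty$,
\begin{equation}\label{Chernoff}
 P(|\Phi-1|\le\varepsilon,\ |\zeta|\ge u)\le2\exp\Big\{-t\Big(\frac a2-\frac{a^2}4-|\lambda|\varepsilon-o(1)\Big)-(1-o(1))\frac{au^2}{2t}\Big\}.
\end{equation}
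Now take $s=n/T$ and $\xi=T/h_n^*$. On $\Omega_T$ we have $|\Pi_n-(t,\zeta)|\le T^{-\kappa}$. If $\xi>0$, then $\xi$ is an interior minimizer by (\ref{Crude}), and (\ref{Transfer}) gives
\begin{equation}\label{FOC}
 |\Phi-1|\le(T^{-\kappa}+1/\xi)/s_0 .
\end{equation}

Let $k_0=\lceil6rL/s_0\rceil$, and suppose that $\xi\in(k-1,k]$ with $k>k_0$. Outside the exceptional event of Lemma~\ref{LemGrid}, some point of $\calG_k$ then has $t\ge s_0(k-2)$ and $|\Phi-1|\le1/50$. By (\ref{Chernoff}) with $a=1$ and $u=0$, this case has probability at most $k^Ce^{-s_0k/5}+Ce^{-k^2/C}$. For large $L$, the sum over $k>k_0$ is at most $e^{-rL}$.

For $\xi\le k_0$ we use the grid $\calG_{k_0}$, which has $e^{o(L)}$ points. Choose an open set $U'\supset r\calK$ at a positive distance from the complement of $U$. By (\ref{FOC}), it suffices to find $x_0,\varepsilon>0$ such that, uniformly over the grid points, the event
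\[
 \{(t,\zeta)/L\notin U'\}\cap\{t\le x_0L\ \text{ or }\ |\Phi-1|\le\varepsilon\}
\]
has probability $O(e^{-rL})$.

The set $U'$ contains a square $[-y_0,y_0]^2$. If $t\le x_0L$ and $x_0\le y_0$, the event implies $|\zeta|>y_0L$. For small $x_0$, this has probability $O(e^{-rL})$ by the normal tail bound. The same bound disposes of $|\zeta|>y_1L$ at all grid points, if $y_1$ is large. In the remaining case, $(t,\zeta)/L$ lies in a compact subset of $\{x\ge x_0\}$ on which $J>r$. By (\ref{Dual}), we can cover this set by finitely many small rectangles and choose a fixed $a$ for each, such that for small $\varepsilon$ the bound (\ref{Chernoff}) is $O(e^{-rL})$ on each rectangle. This proves (i).

(ii) The infimum of $J$ over $U$ is unchanged if we only admit points with $x>0$ and $y\ne0$. Fix such a point $(x,y)\in U$ and $R>1$. We claim that for small $\varepsilon$ and large $L$,
\begin{equation}\label{Inclusion}
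 \Omega_T\cap\{B^T\in\calE_L\}\cap\{\xi_T^*\le RxL\}\subset\{\Pi_T/L\in U\}.
\end{equation}
Put $\beta^*=\xi_T^*/(xL)$. Since $CV_T(h_T^*)\le CV_T(T/(xL))$, (\ref{Transfer}) gives
\[
 \int_1^{\beta^*}D_1(xLb;B^T)\,db\le o(1).
\]
If $\beta^*<\varepsilon$, then $D_1\le1$ shows that this integral is at least $G(\varepsilon)-2\varepsilon$. That is impossible for small $\varepsilon$, because $G(0)>0$. Hence $\beta^*\in[\varepsilon,R]$ and $G(\beta^*)\le\varepsilon+o(1)$. The only zero of $G$ in $[0,R]$ is $1$, so $\beta^*$ is as close to $1$ as we wish. Also $|Z_T/L-y\chi(\beta^*)|\le\varepsilon+o(1)$. This proves (\ref{Inclusion}), even if (\ref{DefE}) only holds with $\varepsilon+o(1)$ on the right.

Since $\calK\subset\{x\le4\}$, part (i) gives $P(\xi_T^*>RxL)\le\exp\{-(Rx/4-o(1))L\}$. Choose $R$ with $Rx/4>J(x,y)$ and apply Lemma~\ref{LemTilt}.
\end{proof}

\begin{corollary}\label{CorAlarm}
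Assume (\ref{Model}) and (\ref{A}), and let $c_T\to\infty$.
\begin{itemize}
\item[(i)] If $c_T=o(\log T)$, then $\displaystyle\log P(S_T^+(c_T)\le T)\sim-\frac{4\sqrt{s_0}}{3\sqrt3}\,c_T$.
\item[(ii)] If $c_T^2=o(\log T)$, then $\log P(\wt S_T^+(c_T)\le T)\sim-c_T^2/2$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For $y>0$ we have $\min_xJ(x,y)=4y/(3\sqrt3)$, attained at $x=\sqrt3\,y$. An alarm at time $n$ means $Z_n>c_T\sqrt{n/T}$. With $L=c_T$, the upper bound follows from Theorem~\ref{ThMDP}(i) for $U=\{y<\sqrt{s_0}\}$. The lower bound follows from Theorem~\ref{ThMDP}(ii) at time $\lceil s_0T\rceil$, for $U=\{y>\sqrt{s_0}+\varepsilon\}$ and $\varepsilon\downarrow0$.

(ii) Let $L=c_T^2$. The weight $w_{nj}$ is the integral of the kernel of $g_{n-1}$ over $(j-1,j)$, and on that interval the kernel varies by the factor $e^{1/h}$. Thus, uniformly in $s=n/T\in[s_0,1]$ and $\xi\le T^\kappa$,
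\[
 T\varsigma_n^2(T/\xi)\sim\Var g_s(\xi;B)=(\xi/2)\coth(s\xi/2)\ge1 .
\]
By Theorem~\ref{ThMDP}(i), $T/h_n^*\le5L/s_0$ for all $n\in[s_0T,T]$, except with probability at most $e^{-(1-o(1))L}$. Apply (\ref{Transfer}) and Lemma~\ref{LemGrid} with $\ell=(\Var g)^{-1/2}$. An alarm then forces one of $e^{o(L)}$ standard normal variables to exceed $(1-o(1))c_T$, which gives the upper bound.

Conversely, let $x>1/2$. If $\Pi_T/L$ is close to $(x,x)$, the studentized statistic at time $T$ is $(1+o(1))Z_T/\sqrt{\xi_T^*/2}$, which exceeds $c_T$. Since $J(x,x)=x$, Theorem~\ref{ThMDP}(ii) gives the lower bound.
\end{proof}

\begin{remark}
The optimal point in (i) corresponds to $a=4/3$ in Lemma~\ref{LemTilt}. Such a false alarm has two causes. Throughout the sample, the noise has excess power at frequencies of the order $c_T/T$, which favors a bandwidth of the order $T/c_T$. A short excursion at the end then carries the smoother over the limit. An excursion without any change in the spectrum corresponds to $a=2$ and is the optimal mechanism in (ii).
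\end{remark}

\subsection{General Kernels}\label{Sub:Kernels}

We have determined the exact constants only for exponential weights. The next result shows that the loss of the Gaussian tail is not special to them. It covers, for instance, the Gaussian kernel.

\begin{theorem}\label{ThKernel}
Let $K>0$ be continuously differentiable on $[0,\infty)$ with $K(u)+|K'(u)|\le Ce^{-u/C}$, and let the errors in (\ref{Model}) be i.i.d.\ normal. There is a constant $C_K$ such that
\[
 e^{-C_Kc}\le P(Z_T>c)\le e^{-c/C_K}\qquad\text{whenever }C_K\le c\le T/C_K .
\]
\end{theorem}

\begin{proof}
Write $\beta=1/h=\xi/T\le1$, and let $R_\xi$ be the matrix mapping the data to the prediction errors, so that $CV_T=\|R_\xi Y\|^2$. The denominator of $w_{ij}$ is of exact order $\min(i,1/\beta)$. Hence
\[
 w_{ij}\le C(\beta+1/i)e^{-\beta(i-j)/C},\qquad|\partial_\beta w_{ij}|\le Ce^{-\beta(i-j)/C},\qquad w_{ij}\ge\beta/C\ \text{ if }\ i-j\le1/\beta .
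\]
The inequalities of Young and Hardy give $\|R_\xi\|\le C$. Further, $\|\partial_\xi R_\xi\|_{HS}^2\le C/(1+\xi)$, and so $\|R_\xi-R_0\|_{HS}^2\le C\xi$. Since the weights sum to one,
\[
 \Delta(\xi):=E\big(\|R_\xi\epsilon\|^2-\|R_0\epsilon\|^2\big)=\sum_{i=2}^T\Big(\sum_jw_{ij}^2-\frac1{i-1}\Big)=\|R_\xi-R_0\|_{HS}^2 .
\]
Keeping only the terms with $i>T/2$ for the lower bound, we get $\xi/C_1-C_1\le\Delta(\xi)\le C_1\xi$ for some $C_1\ge1$.

Let $k=\lfloor T/c\rfloor$ and $d_j=AcT^{-1/2}1_{\{j>T-k\}}$, with $A\ge1$ to be chosen. Then $A^2c/2\le\|d\|^2\le A^2c$. Consider
\[
 U_1(\xi)=\|R_\xi\epsilon\|^2-\|R_0\epsilon\|^2-\Delta(\xi),\qquad U_2(\xi)=2\langle R_\xi d,R_\xi\epsilon\rangle,\qquad U_3(\xi)=\sqrt T\sum_jw_{Tj}\epsilon_j .
\]
A centered quadratic form in standard normal variables with matrix $N$ has $L_p$-norm at most $C(\sqrt p\,\|N\|_{HS}+p\|N\|)$ for $p\ge2$. So the $U_l$ and their $\xi$-derivatives have $L_p$-norms at most $CA(\sqrt{p(c+\xi)}+p)$. By integration, the same holds for the suprema of the $|U_l|$ over $[\xi,\xi+1]\cap[0,T]$. Apply Markov's inequality, with $p$ a small multiple of $c+\xi$, and sum over integers $\xi$. For each $\varepsilon\in(0,1)$ and all large $c$, this gives
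\begin{equation}\label{Good}
 |U_1(\xi)|+|U_2(\xi)|+|U_3(\xi)|\le\varepsilon(c+\xi)\qquad\text{for all }\xi\in[0,T]
\end{equation}
with probability at least $1-e^{-c/C'}$, where $C'$ depends on $K$, $A$ and $\varepsilon$. We take $\varepsilon\le1/(4C_1)$.

If $Y=\epsilon$, then $\Delta(\xi_T^*)+U_1(\xi_T^*)\le0$. For large $c$, (\ref{Good}) therefore implies $\xi_T^*\le c$, and then $Z_T\le2\varepsilon c<c$. This is the upper bound.

Now let $Y=\epsilon+d$, so that $CV_T-\|R_0\epsilon\|^2=\Delta+\|R_\xi d\|^2+U_1+U_2$. We have
\[
 \|R_\xi d\|^2=\frac{A^2c^2}T\sum_{i>T-k}(1-\pi_i)^2,\qquad\pi_i=\sum_{T-k<j<i}w_{ij}.
\]
The bounds on the weights give $\pi_i\le C(1+\xi)/c$, and $\pi_i\ge\min(1,\xi/c)/C$ for $i\ge T-k/2$. So there are $\delta_1,\delta_2\in(0,1)$, depending only on $K$, such that for large $c$
\[
 \|R_cd\|^2\le(1-3\delta_1)\|d\|^2,\qquad\|R_\xi d\|^2\ge(1-\delta_1)\|d\|^2\quad\text{for }\xi\le\delta_2c .
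\]
Let $\delta_1A^2>C_1+4$. On the event (\ref{Good}), comparison with $\xi=c$ gives $\delta_2c<\xi_T^*\le CA^2c$. Hence
\[
 Z_T=Ac\,\pi_T+U_3(\xi_T^*)\ge(A\delta_2/C-\varepsilon CA^2)\,c>c,
\]
if we choose first $A$ large and then $\varepsilon$ small. Thus $\{Z_T>c\}$ has probability at least $1/2$ under the shifted law. The likelihood ratio has second moment $e^{\|d\|^2}$, so the Cauchy--Schwarz inequality gives $P(Z_T>c)\ge e^{-A^2c}/4$ under the null model.
\end{proof}

\section{A STRASSEN-TYPE THEOREM FOR RANDOM TIME HORIZONS}\label{Sec:Horizon}

We return to exponential weights. Anscombe's condition on a family $\{\tau_b\}$ of random horizons requires that $\tau_b/b$ converges in probability to a positive constant. A horizon defined by a risk limit, or by the monitored statistic itself, need not be so concentrated. Suppose we only know that it lies between $T$ and $\rho T$. The following theorem shows that the possible distortion is of the order $\log\log\rho$, and identifies all values which can occur.

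\begin{theorem}\label{ThLIL}
Assume (\ref{Model}) and (\ref{A}), and let $\calK$ be the set (\ref{Folium}).
\begin{itemize}
\item[(i)] Let $\rho_T\to\infty$ with $L=\log\log\rho_T=o(\log T)$. Then the random set $\{\Pi_n/L:T\le n\le\rho_TT\}$ converges in probability to $\calK$ in the Hausdorff metric.
\item[(ii)] Almost surely, the sequence $\Pi_n/\log\log n$ is bounded and its set of limit points is $\calK$. In particular, almost surely,
\[
 \liminf_{n\to\infty}\frac{h_n^*\log\log n}n=\frac14,\qquad
 \limsup_{n\to\infty}\frac{\pm\sqrt n\,(\wh m_{h_n^*,-n}-m_0)}{\sigma\log\log n}=\frac{3\sqrt3}4 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Every open neighborhood of $\calK$ contains $r\calK$ for some $r>1$. Cover $[T,\rho_TT]$ by $O(e^L)$ intervals $[2^{j-1}T,2^jT]$. Theorem~\ref{ThMDP}(i) holds along arbitrary sequences, hence uniformly in $j$. So the probability that some $\Pi_n/L$ leaves the neighborhood is at most $e^{(1-r+o(1))L}\to0$.

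The points with $J(x,y)<1$ and $y\ne0$ are dense in the compact set $\calK$. It remains to show that a given open neighborhood $U$ of such a point is visited with probability tending to one. Take $R=5/x$, and $\varepsilon$ as in (\ref{Inclusion}). Put
\[
 N=\lceil e^{L^2}\rceil,\qquad T_k=TN^k,\qquad1\le k\le k_T=\lfloor\log\rho_T/\log N\rfloor=e^{(1-o(1))L}.
\]
With probability tending to one, all the events $\Omega_{T_k}$ occur, since $\sum_kT_k^{-\kappa/2}\to0$. By the first part of the proof, the same is true of the events $\{\xi_{T_k}^*\le5L\}$.

Let $B_k=B^{T_k}$, let $B_1',B_2',\dots$ be further independent Brownian motions, and define
\[
 \wt B_k(s)=B_k'(s\wedge N^{-1})+B_k(s\vee N^{-1})-B_k(N^{-1}),\qquad0\le s\le1 .
\]
The $\wt B_k$ are independent standard Brownian motions, because $\wt B_k$ uses only the increments of $B$ on $[T_{k-1},T_k]$. By Lemma~\ref{LemTilt}, the probability that none of them lies in $\calE_L$ is at most $\exp\{-k_Te^{-(J(x,y)+o(1))L}\}$, which tends to $0$. Moreover, $E\|\wt B_k-B_k\|_*^2\le C(1+\log N)/N$, so that
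\[
 L\sum_{k\le k_T}E\big\{\|\wt B_k-B_k\|_*\,(1+\|B_k\|_*+\|\wt B_k\|_*)\big\}\to0 .
\]
By Lemma~\ref{LemPath}(i), replacing $\wt B_k$ by $B_k$ changes the left side of (\ref{DefE}) by $o_P(1)$, uniformly in $k$. Now (\ref{Inclusion}) and the sentence ending its proof show that, with probability tending to one, $\Pi_{T_k}/L\in U$ for some $k\le k_T$.

(ii) Apply Theorem~\ref{ThMDP}(i) with $T=2^j$, $s_0=1/2$, $L=\log\log T$ and $r>1$. The bounds $j^{-r+o(1)}$ are summable. By the Borel--Cantelli lemma, the distance of $\Pi_n/\log\log n$ from $\calK$ tends to zero almost surely.

Next apply (i) with $\rho_T=T$, noting that $\log\log n\sim\log\log T$ on $[T,T^2]$. For an open ball $U$ which meets $\calK$, the probability that $\Pi_n/\log\log n\in U$ for some $n\ge T$ tends to one. These events decrease in $T$, so $U$ is almost surely visited infinitely often. Countably many balls suffice to identify the set of limit points. Finally, the maxima of $x$ and of $\pm y$ over $\calK$ are $4$ and $3\sqrt3/4$.
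\end{proof}

In terms of random horizons, our results read as follows. No assumption is made on the dependence between the horizons and the data.

\begin{corollary}
Assume (\ref{Model}) and (\ref{A}), and let $\tau_b$, $b=3,4,\dots$, be random indices.
\begin{itemize}
\item[(i)] If $\tau_b/b$ converges in probability to a constant $\lambda_0\in(0,\infty)$, then $\Pi_{\tau_b}=O_P(1)$.
\item[(ii)] If only $\tau_b\to\infty$ almost surely, then the distance of $\Pi_{\tau_b}/\log\log\tau_b$ from $\calK$ tends to zero almost surely.
\item[(iii)] For each $(x,y)\in\calK$ there are almost surely finite stopping times $\tau_b\ge b$ such that $\Pi_{\tau_b}/\log\log\tau_b\to(x,y)$.
\end{itemize}
\end{corollary}

\begin{proof}
In Theorem~\ref{ThMDP}(i), $L$ may tend to infinity arbitrarily slowly. Hence $\max_{T/4\le n\le T}|\Pi_n|=O_P(1)$, and $T=\lceil2\lambda_0b\rceil$ gives (i). Assertions (ii) and (iii) follow from Theorem~\ref{ThLIL}(ii). For the latter, take
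\[
 \tau_b=\inf\{n\ge b:|\Pi_n/\log\log n-(x,y)|<1/b\}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{ThLIL} has a direct consequence for open-ended monitoring. The usual boundaries $m_0+A\sigma\sqrt{\log\log n/n}$ are almost surely crossed infinitely often by the cross-validated prediction, however large $A$ is. The boundary $m_0+A\sigma\log\log n/\sqrt n$ is crossed finitely often if $A>3\sqrt3/4$, and infinitely often if $A<3\sqrt3/4$.
\end{remark}

\end{document}
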